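# Steady States of Semi-Unbalanced Optimal Transport Descent and First-Passage Percolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask where gradient descent on the semi-unbalanced optimal transport (SUOT) loss stops. The reference is the only global minimizer of this loss, yet descent is observed to halt elsewhere. We show that, when mass may split, the steady states are the reweightings of the reference whose log-density is $1/\rho$-Lipschitz for the Fermat distance, $\rho$ being the unbalance parameter. For a reference made of $M$ independent samples in $\mathbb R^n$, there is a transition at $\rho\asymp M^{-1/n}$: above this scale descent recovers the reference, and below it descent is frozen. At the critical scale, we identify the limit of the set of steady states. We also prove that full-step descent converges, uniformly over all iterations, to a nonlinear diffusion with a yield threshold, which determines the terminal state. The velocity law comes from the optimal transport of a Poisson process to its own translates. The threshold is exactly the time constant of Euclidean first-passage percolation.

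## 1 Introduction

A loss that compares an unknown distribution with a reference is often expected to disregard part of that reference. Mignon, Galerne, Hidane, Louchet and Mille [17] achieve this with SUOT, in which the constraint on the reference marginal becomes a Kullback–Leibler (KL) penalty of weight $\rho$. Their Figure 1 shows gradient flows settling at steady states that leave out a distant cluster or an outlier. However, for every $\rho>0$, the only global minimizer of the loss is the reference itself, outliers included. The figure therefore shows a property of the descent. In this article, we determine *where descent stops, and how this depends on $\rho$ and on the number of reference points*.

### 1.1 Related Work

**Semi-Unbalanced Gradient Flows**

The authors of [17] derive the gradient of SUOT and observe its steady states numerically. For an entropic, debiased variant, Shen *et al.* [19] exhibit a symmetric stationary state different from the target and give sufficient conditions for convergence.

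**Minimizing Movements in Discrete Media**

With a full step, SUOT descent is a Jordan–Kinderlehrer–Otto scheme [12] confined to the reference points. The closest result is due to Hraivoronska and Santambrogio [10]. On a regular grid, and for more general energies, they recover the usual diffusion when the mesh is negligible compared with the time step. They also observe freezing on coarse meshes.

Ansini, Braides and Zimmer [2] find a pinning threshold and an effective velocity for scalar oscillating energies at the critical scale. Deng, Gao and Wang [4] homogenize the scheme for periodic elliptic coefficients, taking the two limits in succession. Transport costs on random graphs are homogenized in [6, 7]; the hypotheses of [7] bound the gaps between points and exclude Poisson processes. Diffusions generated by a convex transport cost are studied in [1].

**Fermat Distances**

Shortest paths with power-weighted edges define the Euclidean first-passage percolation of Howard and Newman [9]. Groisman, Jonckheere and Sapienza [8] treat nonuniform samples and use the name Fermat distance. Our extensions of Lipschitz functions by quadratics are related to the work of Chu, Miller and Sheehy [3].

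### 1.2 Contributions and Plan of the Paper

In Section 2, we classify the steady states and the local minimizers for any finite reference. In Section 3, we introduce a transport problem for the Poisson process and find its exact threshold. In Section 4, we establish the transition for every step size, and the large-sample limit of the whole trajectory for the full step.

Compared with [10], the points are independent samples, the critical regime is included, and convergence holds up to infinite time. The last property is what allows us to identify the terminal state. Section 5 concludes, and the proofs are in the appendices.

Several techniques are borrowed. The contraction principle of Lemma 2(ii) is known in general settings [11, 16]. The minimax argument follows an idea of Kosygina, Rezakhanlou and Varadhan [13]; see [14] for a corrector formula in lattice first-passage percolation. We pass to the limit by the method of Sandier and Serfaty [18], and obtain uniqueness by Gigli's convexity argument [5].

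## 2 Steady States of Semi-Unbalanced Descent

All distributions are compactly supported in $\mathbb R^n$. We write $W_q$ for the Wasserstein distances, $\pi_1,\pi_2$ for the marginals of a plan, and $\|\cdot\|$ for the total variation norm, normalized as an $L^1$ norm. In this section, $\beta$ is a probability measure with finite support $Y$.

### 2.1 Background on Semi-Unbalanced Optimal Transport

For a probability measure $\alpha$, the loss of [17] with quadratic cost is

$$\mathrm{SUOT}^\rho(\alpha,\beta)=\min_{\pi_1=\alpha}\int|x-y|^2d\pi+\rho\,\mathrm{KL}(\pi_2|\beta).\tag{1}$$

By strict convexity, all optimal plans have the same second marginal, denoted $T\alpha$. We extend $T$ to positive measures by $T(c\alpha)=cT\alpha$.

**Definition 1** (Descent). *A descent sequence with step $s\in(0,1]$ satisfies*

$$\alpha^{k+1}=\big((1-s)x+sy\big)_\#\pi^k,\tag{2}$$

*where $\pi^k$ is optimal in (1) for $\alpha^k$. A steady state is a probability measure with $T\alpha=\alpha$.*

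When $\alpha=\sum_i a_i\delta_{x_i}$ and no mass splits, (2) is the gradient step $x_i\leftarrow x_i-\frac{s}{2a_i}\nabla_{x_i}\mathrm{SUOT}^\rho$, by [17, Proposition 6]. The *full step* $s=1$ reads $\alpha^{k+1}=T\alpha^k$. A measure is steady exactly when the diagonal plan is optimal.

For $f:Y\to(0,\infty)$, let $\Phi_f(x)=\min_{y\in Y}\,[|x-y|^2+\rho\log f(y)]$.

**Lemma 2** (Optimality and contraction).

*(i) A plan $\pi$ with marginals $\alpha$ and $f\beta$ is optimal if and only if $f>0$ and*

$$|x-y|^2+\rho\log f(y)=\Phi_f(x)\qquad\pi\text{-a.e.}\tag{3}$$

*(ii) We have $\|(T\alpha-T\alpha')_+\|\le\|(\alpha-\alpha')_+\|$. In particular, $T$ preserves order and is nonexpansive for $\|\cdot\|$.*

The proof is given in Appendix A.1.

### 2.2 Motivation

Let $\beta$ have two atoms of equal weight at distance 1, and start from one of them. The computation in [17, Section 2.3.3] gives $T\alpha$ the weight ratio $e^{-1/\rho}$. By (3), this measure is already steady.

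Now place $m+1$ equally spaced atoms of equal weight on the same segment. In a steady state, (3) forces neighboring weights to have ratio at least $e^{-1/(m^2\rho)}$. The two ends then have ratio at least $e^{-1/(m\rho)}$. Thus the ability to ignore a region weakens as the reference is sampled more finely.

### 2.3 Steady States, Local Minimizers and Dissipation

The Fermat distance of a locally finite set $Y$ is

$$D_Y(y,y')=\inf\Big\{\sum_{i<j}|x_{i+1}-x_i|^2:\ j\ge0,\ x_0,\dots,x_j\in Y,\ x_0=y,\ x_j=y'\Big\}.\tag{4}$$

**Theorem 3** (Classification).

*(i) The steady states are the probability measures $f\beta$ with $f>0$ and*

$$\rho\,|\log f(y)-\log f(y')|\le D_Y(y,y')\qquad\text{for all }y\ne y'\text{ in }Y.\tag{5}$$

*(ii) The $W_\infty$-local minimizers of $\mathrm{SUOT}^\rho(\cdot,\beta)$ are the steady states for which all the inequalities (5) are strict.*

*(iii) Every descent sequence converges weakly to a steady state $\alpha^\infty$.*

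*(iv) If $s=1$ and $\alpha^\infty\ne\alpha^1$, then $\alpha^\infty$ attains equality in (5) for some pair. In particular, full-step descent converges to $\beta$ only if its first iterate is $\beta$.*

The proof is given in Appendix A.2. We measure the failure of (5) by

$$I_x(f)=\max_{y\in Y}\big[f(x)-e^{|x-y|^2/\rho}f(y)\big]\ge0,\qquad I(f)=\int I_x(f)\,d\beta(x).\tag{6}$$

**Proposition 4** (Dissipation). *If $\alpha$ is a probability measure on $Y$ and $T\alpha=f\beta$, then*

$$\mathrm{KL}(\alpha|\beta)-\mathrm{KL}(T\alpha|\beta)\ge\rho^{-1}W_2^2(\alpha,T\alpha)+I(f).\tag{7}$$

The proof is given in Appendix A.3.

**Remark 5.** *Definition 1 lets mass split, so it describes descent with many particles. Suppose $s=1$ and $N$ equal particles draw their targets independently from their rows of the plan. Each step then adds an expected total variation error of at most $\sqrt{|Y|/N}$. By Lemma 2(ii), the expected error after $k$ steps is at most $k\sqrt{|Y|/N}$.*

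## 3 The Effective Transport Cost of a Poisson Process

From now on $n\ge2$. Under the Palm measure $\mathbb P^0$, the set $\omega$ is a unit-intensity Poisson process on $\mathbb R^n$ with a point added at the origin.

### 3.1 Background on Euclidean First-Passage Percolation

**Theorem 6** (Shape theorem [9, Theorem 1.4]). *There is a constant $\mu=\mu(n)\in(0,\infty)$ such that a unit-intensity Poisson process $\Pi$ almost surely satisfies, for every $x\in\Pi$,*

$$D_\Pi(x,y)/|y|\to\mu\qquad\text{as }|y|\to\infty,\ y\in\Pi.$$

The statement in [9] uses the point nearest to the origin, and the triangle inequality extends it to every $x\in\Pi$. It therefore also holds under $\mathbb P^0$.

### 3.2 Primal, Dual Formulations and Threshold

Let $Q(d\omega,dz)=\mathbb P^0(d\omega)\sum_{y\in\omega}\delta_y(dz)$. A *kernel* is a measurable function $K(\omega,z)\ge0$ with $\sum_{z\in\omega}K(\omega,z)=1$ and $\int|z|^2K\,dQ<\infty$. We write $\mathbb E_K$ for expectation under the probability measure $KQ$.

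A kernel is *balanced* if the matrix $K_\omega(x,y)=K(\omega-x,y-x)$ is almost surely doubly stochastic. By Mecke's formula, $Q$ is invariant under $(\omega,z)\mapsto(\omega-z,-z)$. Hence $K$ is balanced exactly when $\omega-z$ has law $\mathbb P^0$ under $KQ$; see also [15].

**Definition 7** (Effective cost). *For $v,\xi\in\mathbb R^n$, let*

$$L(v)=\inf\{\mathbb E_K|z|^2:\ K\text{ balanced},\ \mathbb E_Kz=v\},\qquad H(\xi)=\sup_v\,[\xi\cdot v-L(v)].\tag{8}$$

**Theorem 8** (Duality and exact threshold).

*(i) $L$ is finite, convex and radial, with $L(0)=0$, $L(v)\ge|v|^2$, and $L(v)/|v|^2\to1$ as $|v|\to\infty$.*

*(ii) We have $H(\xi)=\inf_\chi\mathbb E^0e_{\xi,\chi}$, where $\chi$ ranges over bounded measurable functions and*

$$e_{\xi,\chi}(\omega)=\max_{z\in\omega}\big[\xi\cdot z-|z|^2+\chi(\omega-z)-\chi(\omega)\big]\ge0.\tag{9}$$

*(iii) $H(\xi)=0$ if and only if $|\xi|\le\mu$.*

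The proof is given in Appendix B. Since $\inf_K\mathbb E_K|z-u|^2=|u|^2-H(2u)$ over balanced kernels, part (iii) has a direct meaning. *The rigid shift is an optimal stationary transport between a Poisson process and its translate by $u$ exactly when $|u|\le\mu/2$.*

For $\kappa>0$, set $L_\kappa(v)=\kappa^2L(v/\kappa)$ and $H_\kappa(\xi)=\kappa^2H(\xi/\kappa)$. Also set $L_0(v)=|v|^2$ and $H_0(\xi)=|\xi|^2/4$. By (i), these are conjugate pairs, jointly continuous in $\kappa\ge0$ and their argument, and

$$|v|^2\le L_\kappa(v)\le2|v|^2+C\kappa^2,\qquad |\xi|^2/8-C\kappa^2\le H_\kappa(\xi)\le|\xi|^2/4.\tag{10}$$

## 4 Descent Towards a Sampled Reference

Let $\Omega\subset\mathbb R^n$ be a bounded connected open set with Lipschitz boundary. Let $\bar\beta=p\,dx$ be a probability measure on $\Omega$, with $p$ continuous and positive on $\overline\Omega$. The reference is now the empirical measure $\beta_M$ of a set $Y$ of $M$ independent samples from $\bar\beta$. We assume that

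$$\rho=\rho_M\to0,\qquad h:=M^{-1/n},\qquad h/\rho\to\theta\in[0,\infty].$$

We write $\mathrm{Ent}(f)=\int f\log f\,d\bar\beta$. For $\theta<\infty$, let $\kappa(x)=\theta\,p(x)^{-1/n}$ and

$$\mathcal S_\theta=\Big\{f\bar\beta:\ \int f\,d\bar\beta=1,\ \log f\in W^{1,\infty}(\Omega),\ |\nabla\log f|\le\mu\theta\,p^{-1/n}\text{ a.e.}\Big\}.$$

### 4.1 The Transition for Every Step Size

**Theorem 9** (Transition at $\rho\asymp M^{-1/n}$).

*(i) If $\theta<\infty$, the set of steady states converges in probability to $\mathcal S_\theta$, in the Hausdorff distance induced by $W_1$.*

*(ii) If $\theta=\infty$ and $\alpha^0=f_0\bar\beta$ with $\mathrm{Ent}(f_0)<\infty$, then $\sup_kW_1(\alpha^k,\alpha^0)\to0$ in probability, uniformly in $s\in(0,1]$.*

The proof is given in Appendix C.4. Since $\mathcal S_0=\{\bar\beta\}$, descent recovers the reference from every initialization when $\rho\gg M^{-1/n}$.

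### 4.2 The Trajectory and Its Terminal State

We next determine which element of $\mathcal S_\theta$ is selected by full-step descent.

**Definition 10** (Threshold diffusion). *A pair $(f,v)$ on $[0,\infty)\times\Omega$ is admissible if $\log f$ is bounded, $f\in L^2_{\rm loc}([0,\infty);H^1(\Omega))$, $v\in L^2_{\rm loc}([0,\infty);L^2(\Omega))$, and*

$$\int\varphi\,(f_t-f_0)\,d\bar\beta=\int_0^t\!\!\int\nabla\varphi\cdot v\,f\,d\bar\beta\,d\tau\qquad\text{for all }t\ge0,\ \varphi\in C^\infty(\mathbb R^n).\tag{11}$$

*It is a solution if, in addition,*

$$v\in\partial H_{\kappa(x)}(-\nabla\log f)\quad\text{a.e.}\tag{12}$$

Equation (11) is $\partial_t(pf)+\operatorname{div}(pfv)=0$ with no flux through the boundary. By Theorem 8(iii), the velocity vanishes where $|\nabla\log f|<\mu\kappa$ and is nonzero where $|\nabla\log f|>\mu\kappa$. For $\theta=0$, we obtain the Fokker–Planck equation $\partial_t(pf)=\frac12\operatorname{div}(p\nabla f)$.

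**Proposition 11** (Well-posedness). *Let $\theta<\infty$. Every probability density $f_0$ with bounded logarithm gives rise to a solution, and $f$ is unique. The map $f_0\mapsto f_t$ is nonexpansive in $L^1(\bar\beta)$, and so extends to all probability densities. As $t\to\infty$, $f_t$ converges in $L^1(\bar\beta)$ to a density $f_\infty$ with $f_\infty\bar\beta\in\mathcal S_\theta$.*

**Theorem 12** (Limit of the whole trajectory). *Let $\theta<\infty$, $s=1$ and $\alpha^0=f_0\bar\beta$ for any probability density $f_0$. Then*

$$\sup_{k\ge0}W_1\big(\alpha^k,\ f_{k\rho}\,\bar\beta\big)\to0\quad\text{in probability.}$$

*In particular, the terminal state $\alpha^\infty$ converges in probability to $f_\infty\bar\beta$.*

**Corollary 13** (Regions that stay ignored). *Let $f_0$ be bounded, and let $d(x)$ be the infimum of $\int_\gamma p^{-1/n}$ over paths $\gamma$ in $\overline\Omega$ from $x$ to the support of $f_0$. Then $f_t\le\|f_0\|_\infty\,e^{-\mu\theta d}$ for all $t\in[0,\infty]$.*

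These three statements are proved in Appendices C.5–C.7.

## 5 Conclusion

SUOT descent ignores parts of a finite reference because mass is pinned at the reference points. The strength of this pinning is measured by the Fermat distance. For a sampled reference, the parameter that governs it is $\rho M^{1/n}$, so $\rho$ must decrease with the sample size if the same selectivity is to be kept.

Our large-sample results assume independent samples, whereas image patches overlap. They also let mass split, so they do not cover descent with only as many particles as reference points. We have not identified the critical trajectory for $s<1$, and we do not know whether $H$ is differentiable.

## A Proofs of Section 2

### A.1 Proof of Lemma 2

(i) Since $t\log t$ has slope $-\infty$ at $0$, mixing with $\alpha\otimes\beta$ shows that an optimal $f$ is positive. For any positive probability density $f$ and any plan $\pi'$,

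$$\int|x-y|^2d\pi'+\rho\,\mathrm{KL}(\pi_2'|\beta)=\int\big(|x-y|^2+\rho\log f(y)\big)d\pi'+\rho\,\mathrm{KL}(\pi_2'|f\beta)\ge\int\Phi_f\,d\pi_1'.\tag{13}$$

Hence (3) is sufficient. If (3) fails, mix $\pi$, with weight $\varepsilon$, with a plan that sends each $x$ to a minimizer in $\Phi_f(x)$. In the middle expression of (13), the integral decreases linearly in $\varepsilon$ while the KL term is $O(\varepsilon^2)$. So $\pi$ is not optimal.

(ii) Condition (3) is unchanged when $f$ is multiplied by a constant, so it holds for measures of any mass. Write $T\alpha=f\beta$ and $T\alpha'=f'\beta$, with plans $\pi$ and $\pi'$. Let $A=\{f>f'\}$ and $B=\{\Phi_f>\Phi_{f'}\}$.

For $\pi$-a.e. $(x,y)$ with $y\in A$, we have $\Phi_f(x)>|x-y|^2+\rho\log f'(y)\ge\Phi_{f'}(x)$. Thus $T\alpha(A)\le\alpha(B)$.

For $\pi'$-a.e. $(x,y)$ with $x\in B$, we have $|x-y|^2+\rho\log f'(y)<\Phi_f(x)\le|x-y|^2+\rho\log f(y)$. Thus $\alpha'(B)\le T\alpha'(A)$.

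Subtracting gives $(T\alpha-T\alpha')(A)\le(\alpha-\alpha')(B)$. ∎

### A.2 Proof of Theorem 3

(i) By (3), the diagonal plan is optimal exactly when $\alpha=f\beta$, $f>0$, and $\rho\log f(y)\le|y-y'|^2+\rho\log f(y')$ for all $y,y'$. Summing along chains shows that this is equivalent to (5).

(ii) Let $c_k=\int|x-y|^2d\pi^k$. Keeping the same targets after a step gives

$$\mathrm{SUOT}^\rho(\alpha^{k+1},\beta)\le\mathrm{SUOT}^\rho(\alpha^k,\beta)-s(2-s)c_k.\tag{14}$$

Taking $s$ small shows that a local minimizer is a steady state $\alpha=f\beta$.

Suppose that some inequality in (5) is an equality. A link of a shortest chain then gives $y\ne y'$ with $\rho\log f(y)=|y-y'|^2+\rho\log f(y')$. Move a mass $m$ from $y$ to $y+\delta(y'-y)$ and assign it to $y'$. The objective changes by $m\big((1-\delta)^2-1\big)|y-y'|^2+O(m^2)$. For each $\delta\in(0,1)$ this is negative when $m$ is small, so $\alpha$ is not a local minimizer.

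If all the inequalities are strict, then $\Phi_f(x)=|x-y|^2+\rho\log f(y)$ near each $y\in Y$. By (13), $\mathrm{SUOT}^\rho(\alpha',\beta)\ge\mathrm{SUOT}^\rho(\alpha,\beta)+W_2^2(\alpha,\alpha')$ whenever $W_\infty(\alpha,\alpha')$ is small.

(iii) By (14), $\sum_kc_k<\infty$. Glue the plans into a process with $(X_k,Z_k)\sim\pi^k$ and $X_{k+1}=(1-s)X_k+sZ_k$. Since

$$|Z_{k+1}-Z_k|\le|Z_{k+1}-X_{k+1}|+|X_k-Z_k|,$$

we have $\sum_k\mathbb E|Z_{k+1}-Z_k|^2<\infty$. As $Y$ is finite, $Z_k$ is almost surely eventually constant. Thus $\alpha^k$ and $T\alpha^k$ have a common limit $\alpha^\infty$. For every probability measure $\nu$ on $Y$,

$$\rho\,\mathrm{KL}(T\alpha^k|\beta)\le W_2^2(\alpha^k,\nu)+\rho\,\mathrm{KL}(\nu|\beta).$$

Passing to the limit gives $T\alpha^\infty=\alpha^\infty$.

(iv) Let $k\ge1$, so that $\alpha^k$ is supported in $Y$. If $\alpha^{k+1}$ satisfies (5) strictly, then (3) forces $\pi^k$ to be diagonal, so $\alpha^k=\alpha^{k+1}$. If $\alpha^\infty$ satisfies (5) strictly, then so does $\alpha^k$ for large $k$. Backward induction yields $\alpha^1=\alpha^\infty$. ∎

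### A.3 Proof of Proposition 4

Write $\alpha=g\beta$ and $q=\log f-\Phi_f/\rho$. By (3), we have $\log f(x)-\log f(y)=|x-y|^2/\rho+q(x)$ almost everywhere for an optimal plan. Therefore

$$\mathrm{KL}(\alpha|\beta)-\mathrm{KL}(T\alpha|\beta)=\frac{W_2^2(\alpha,T\alpha)}\rho+\int\Big(g\log\frac gf-g+f+gq\Big)d\beta.$$

The integrand is minimal at $g=fe^{-q}$, where it equals $f-e^{\Phi_f/\rho}=I_x(f)$. ∎

## B Proofs of Section 3

### B.1 Proof of Theorem 8(i)

Mixing and rotating kernels shows that $L$ is convex and radial. Jensen's inequality gives $L(v)\ge|v|^2$, and the identity kernel gives $L(0)=0$. In particular, $L$ is nondecreasing in $|v|$.

Fix $\delta\in(0,1)$, $\ell>0$, an integer $m\ge1$ and a coordinate vector $e$. Tile $\mathbb R^n$ by cubes of side $\ell$ with a uniformly random offset. Call a cube *good* if it contains at least $(1-\delta)\ell^n$ points, and let $q$ be the probability of this event.

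Each good cube $A$ sends mass $(1-\delta)\ell^n$ to the first good cube among $A+jm\ell e$, $j\ge1$. This mass is taken evenly from the points of $A$ and spread evenly over the points of the receiving cube. All other mass stays in place. Each good cube receives as much as it sends, so averaging over the offset gives a balanced kernel $K$.

A fraction $q(1-\delta)$ of the mass moves. Its displacement is $Gm\ell e+O(\ell)$, where $G$ is geometric with $\mathbb EG=1/q$ and $\mathbb EG^2=(2-q)/q^2$. As $m\to\infty$,

$$|\mathbb E_Kz|\sim(1-\delta)m\ell,\qquad\mathbb E_K|z|^2\sim(1-\delta)\frac{2-q}q(m\ell)^2.$$

By monotonicity, $L$ is finite and $\limsup_{|v|\to\infty}L(v)/|v|^2\le(2-q)/(q(1-\delta))$. Let $\ell\to\infty$, so that $q\to1$, and then let $\delta\to0$. ∎

### B.2 Proof of Theorem 8(ii)

Let $G(K,\chi)=\mathbb E_K[\xi\cdot z-|z|^2+\chi(\omega-z)-\chi(\omega)]$. Choosing a maximizer in (9) shows that $\sup_KG(K,\chi)=\mathbb E^0e_{\xi,\chi}$, the supremum being over all kernels. For balanced $K$ the terms in $\chi$ cancel, so $H(\xi)\le\inf_\chi\mathbb E^0e_{\xi,\chi}$.

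Conversely, let $c<\inf_\chi\mathbb E^0e_{\xi,\chi}$ and $\mathcal K_\chi=\{K:G(K,\chi)\ge c\}$. This set is convex, and it is bounded in $L^2(Q)$ because $K\le1$ and $\int K\,dQ=1$.

Second moments are bounded on $\mathcal K_\chi$, and $Q(|z|\le R)<\infty$ for all $R$. Hence a sequence in $\mathcal K_\chi$ that converges in $L^2(Q)$ also converges in $L^1((1+|z|)Q)$. Its limit belongs to $\mathcal K_\chi$ by Fatou's lemma. So $\mathcal K_\chi$ is weakly compact.

Suppose that $\mathcal K_{\chi_1}\cap\dots\cap\mathcal K_{\chi_m}=\emptyset$. The convex set of vectors $(G(K,\chi_i))_{i\le m}$ is then disjoint from $[c,\infty)^m$. Separation gives a probability vector $(t_i)$ with $\sup_KG(K,\sum_it_i\chi_i)\le c$, contradicting the choice of $c$.

Thus some $K$ belongs to every $\mathcal K_\chi$. Since $G(K,t\chi)\ge c$ for all real $t$ and all $\chi$, this kernel is balanced. Therefore $H(\xi)\ge G(K,0)\ge c$. ∎

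### B.3 Proof of Theorem 8(iii)

*Suppose that $|\xi|<\mu$.* By Theorem 6, the function $\chi(\omega)=\sup_{y\in\omega}[\xi\cdot y-D_\omega(0,y)]\ge0$ is almost surely finite. The triangle inequality gives

$$\xi\cdot z-|z|^2\le\chi(\omega)-\chi(\omega-z)\qquad(z\in\omega).$$

Let $K$ be balanced. The variables $\min(\chi(\omega),m)-\min(\chi(\omega-z),m)$ have mean zero under $KQ$ and are bounded below by $-|\xi||z|-|z|^2$. Fatou's lemma, as $m\to\infty$, gives $\mathbb E_K[\xi\cdot z-|z|^2]\le0$. Hence $H(\xi)=0$, and by continuity this also holds for $|\xi|=\mu$.

*Suppose that $H(\xi)=0$.* By (ii), choose bounded functions $\chi_m$ such that $e_m=e_{\xi,\chi_m}$ satisfies $\sum_m\mathbb E^0e_m<\infty$. Almost surely, $e_m(\omega-x)\to0$ for every $x\in\omega$.

Let $K$ be balanced, and run the Markov chain $Z_j=z_1+\dots+z_j$ with transition matrix $K_\omega$ from $Z_0=0$. Each $\omega-Z_j$ has law $\mathbb P^0$, and each $z_i$ has the law of $z$ under $KQ$. Consequently,

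$$V_m=\xi\cdot Z_j+\chi_m(\omega-Z_j)-\chi_m(\omega)$$

has mean $j\,\xi\cdot\mathbb E_Kz$. By (9), $V_m\le|Z_j|^2+\sum_ie_i(\omega)$, which is integrable. Summing (9) along any chain from $0$ to $Z_j$ gives $\limsup_mV_m\le D_\omega(0,Z_j)$. The reverse Fatou lemma yields

$$\xi\cdot\mathbb E_Kz\le j^{-1}\,\mathbb ED_\omega(0,Z_j).$$

For $\delta>0$, Theorem 6 gives $D_\omega(0,y)\le(\mu+\delta)|y|+C_\delta(\omega)$ with $C_\delta<\infty$ almost surely. The trajectory itself is also a chain. Hence

$$\frac{D_\omega(0,Z_j)}j\le\frac{\mu+\delta}j\sum_{i\le j}|z_i|+\min\Big\{\frac{C_\delta}j,\ \frac1j\sum_{i\le j}|z_i|^2\Big\}.$$

Averages of identically distributed integrable variables are uniformly integrable, so the mean of the last term tends to zero. Letting $j\to\infty$ and $\delta\to0$, we obtain $\xi\cdot\mathbb E_Kz\le\mu\,\mathbb E_K|z|$.

It follows that $\xi\cdot v\le\mu\sqrt{L(v)}$ for all $v$. Taking $v=t\xi$ with $t\to\infty$ and using (i) gives $|\xi|\le\mu$. ∎

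## C Proofs of Section 4

### C.1 Preliminaries

**Cells.** Let $r=h^{3/4}$. Partition $\Omega$ into the Voronoi cells $A$ of a maximal $r/2$-separated subset. They have diameter at most $r$ and, since $\Omega$ is Lipschitz, volume at least $cr^n$. As $Mr^n=M^{1/4}$, Chernoff's bound gives

$$\max_A|\beta_M(A)/\bar\beta(A)-1|\to0\quad\text{in probability.}\tag{15}$$

For $\alpha^0=f_0\bar\beta$, let $\nu_M=\sum_A\frac{\alpha^0(A)}{\beta_M(A)}\beta_M|_A$. By (15) and Jensen's inequality,

$$W_2(\alpha^0,\nu_M)\le r,\qquad\mathrm{KL}(\nu_M|\beta_M)\le\mathrm{Ent}(f_0)+o(1).\tag{16}$$

Note that $r^2=o(h)$. In particular, $r^2=o(\rho)$ when $\theta<\infty$.

**Couplings.** Let $B$ be an open ball. We couple $Y$ with a Poisson process $\Pi_M$ of intensity $aM$ on $\mathbb R^n$ in one of two ways, each inclusion holding with probability tending to one:

- *inner coupling:* $\Pi_M\cap B\subset Y$, when $B\subset\Omega$ and $a<\inf_Bp$;
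- *outer coupling:* $Y\cap B\subset\Pi_M$, when $a>\sup_{B\cap\Omega}p$.

To do so, replace $M$ by a Poisson number of mean $(1\mp\delta)M$ and then thin or add points in $B$. Outside $B$, use an independent process. We write $\sigma=ha^{-1/n}$, $\kappa_a=\theta a^{-1/n}$, and $F_x=F((\Pi_M-x)/\sigma)$ for $x\in\Pi_M$.

**Lemma 14** (Averaging). *If $F_M\to F$ in $L^1(\mathbb P^0)$, then*

$$\mathbb E\sum_A\Big|\frac1M\sum_{x\in\Pi_M\cap A}F_{M,x}-a|A|\,\mathbb E^0F\Big|\to0.$$

*Proof.* By Campbell's formula and approximation in $L^1(\mathbb P^0)$, we may assume that $F_M=F$ is bounded and depends on a bounded neighborhood of the origin. The inner sum then has mean $aM|A|\,\mathbb E^0F$. By finite-range dependence, its variance is at most $CM|A|$. The expectation is thus at most $C\sum_A\sqrt{|A|/M}=O((Mr^n)^{-1/2})$. ∎

**Convention.** We use only countably many convergences in probability. They are (15), the couplings, Lemma 14 and (21) below with rational parameters, and Lemma 15 below for countably many functions. Every subsequence has a further subsequence along which they all hold almost surely. To prove convergence in probability, we may therefore fix such a realization and argue deterministically.

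**Weighted averages.** Assume $\theta<\infty$. Let $g_M:Y\to[0,\Lambda]$ satisfy $g_M\beta_M\to g\bar\beta$ weakly and $I(g_M)\to0$. Let $\underline g_M$ be equal, on each cell $A$, to the minimum of $g_M$ on $Y\cap A$. By (6),

$$0\le g_M(x)-\underline g_M(x)\le I_x(g_M)+\Lambda(e^{r^2/\rho}-1)\qquad(x\in Y).$$

Thus $\int(g_M-\underline g_M)\,d\beta_M\to0$, and by (15), $\underline g_M\to g$ weakly-$*$ in $L^\infty(\Omega)$. For the inner coupling and $\zeta\in C_c(B)$, it follows that

$$\frac1M\sum_{x\in\Pi_M}\zeta(x)g_M(x)F_{M,x}\to a\,\mathbb E^0F\int\zeta g\,dx.\tag{17}$$

Indeed, Lemma 14 applied to $(|F_M|-m)_+$ for integers $m\ge0$ lets us replace $g_M$ by $\underline g_M$ and freeze $\zeta$ on each cell. Lemma 14 for $F_M$ then gives the limit.

For the outer coupling, with $\zeta\ge0$ and $F\ge0$ bounded, we make the same replacement and enlarge the sum from $Y$ to $\Pi_M$. This gives

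$$\limsup\int\zeta(x)g_M(x)F_x\,d\beta_M(x)\le a\,\mathbb E^0F\int\zeta g\,dx.\tag{18}$$

### C.2 Approximation by Steady States

**Lemma 15.** *Let $\varphi\in C_c^1(\mathbb R^n)$ satisfy $|\nabla\varphi|<\mu p^{-1/n}$ on $\overline\Omega$. There are functions $\varphi_M$ on $Y$ such that $h|\varphi_M(y)-\varphi_M(y')|\le D_Y(y,y')$ and $\max_Y|\varphi_M-\varphi|\to0$ in probability.*

*Proof.* Set $\varphi_M(y)=\min_{y'\in Y}[\varphi(y')+D_Y(y,y')/h]\le\varphi(y)$. It suffices to show that for every small $\delta>0$, with probability tending to one,

$$\varphi(y)-\varphi(y')\le D_Y(y,y')/h+\delta\|\nabla\varphi\|_\infty\qquad\text{for all }y,y'\in Y.\tag{19}$$

Cover $\overline\Omega$ by finitely many open balls $B$, each with a number $a>\sup_{B\cap\Omega}p$ such that $\sup_B|\nabla\varphi|<\mu a^{-1/n}$. Take $\delta$ so small that every ball of radius $2\delta$ centered in $\overline\Omega$ lies in one of them. For each outer coupling,

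$$\max_{x,y\in\Pi_M\cap B}\big|D_{\Pi_M}(x,y)/h-\mu a^{-1/n}|x-y|\big|\to0\quad\text{in probability.}$$

To see this, first let $x$ be the Poisson point nearest to a fixed location. The convergence, uniform in $y$, is then Theorem 6 after rescaling. A fine finite net of locations and the triangle inequality give uniformity in $x$.

Hence, with probability tending to one, every chain in $Y\cap B$ whose endpoints $x,y$ satisfy $|x-y|\ge\delta$ costs at least $h(\varphi(x)-\varphi(y))$.

In (19) we may assume $D_Y(y,y')\le2h\|\varphi\|_\infty$. For large $M$, all links of a shortest chain are then shorter than $\delta$. Cut the chain whenever it first reaches distance $\delta$ from the previous cut. Each complete piece lies in one of the balls, so the preceding bound applies to it. Along the final piece, $\varphi$ drops by at most $\delta\|\nabla\varphi\|_\infty$. Summing proves (19). ∎

Consequently, for $\theta<\infty$ and $f\bar\beta\in\mathcal S_\theta$,

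$$\text{there are steady states }f_M\beta_M\text{ with }\max_Y|f_M-f|\to0.\tag{20}$$

For $\theta=0$, take $f_M=1$. For $\theta>0$, the function $\theta^{-1}\log f$ is a uniform limit on $\overline\Omega$ of functions $\varphi$ as in Lemma 15. To construct them, translate and mollify in boundary charts, glue with a partition of unity, and multiply by a constant slightly below one. The probability density proportional to $\exp(h\varphi_M/\rho)$ satisfies (5), and a diagonal argument gives (20). Countably many $\varphi$ suffice for all of $\mathcal S_\theta$, whose densities form a compact subset of $C(\overline\Omega)$.

### C.3 A Lower Bound for the Dissipation

For $g$ with bounded logarithm, let $\mathcal I(g)=\int H_{\kappa(x)}(-\nabla\log g)\,g\,d\bar\beta$ if $g\in H^1(\Omega)$, and $\mathcal I(g)=\infty$ otherwise. By Theorem 8(iii), a probability density satisfies $\mathcal I(g)=0$ exactly when $g\bar\beta\in\mathcal S_\theta$.

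**Lemma 16.** *Let $\theta<\infty$. If $g_M:Y\to[\Lambda^{-1},\Lambda]$ and $g_M\beta_M\to g\bar\beta$ weakly, then $\liminf\rho^{-1}I(g_M)\ge\mathcal I(g)$.*

*Proof.* We may assume that $\rho^{-1}I(g_M)$ has a finite limit and that the measures $\rho^{-1}I_x(g_M)\beta_M(dx)$ converge weakly to a measure $\lambda$ on $\overline\Omega$. Fix a ball $B\Subset\Omega$ with an inner coupling, a vector $v$, and $\varepsilon,\eta>0$.

*Choice of kernels.* If $\theta>0$, take a fixed balanced kernel with mean $v/\kappa_a$ and second moment at most $L(v/\kappa_a)+\varepsilon/\kappa_a^2$. If $\theta=0$, take balanced kernels with mean $\rho v/\sigma$ and second moment at most $L(\rho v/\sigma)+1$. In the second case, Theorem 8(i) gives $\mathbb E_K|\sigma z/\rho-v|^2\to0$.

Let $P(x,y)$ be the resulting doubly stochastic matrix on $\Pi_M$, and write $w=(y-x)/\rho$. Define

$$F^1_{M,y}=\sum_xP(x,y)\,w,\qquad F^2_{M,y}=\sum_xP(x,y)\,|w|^2.$$

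In both cases, these functions of $(\Pi_M-y)/\sigma$ converge in $L^1(\mathbb P^0)$. The first limit has mean $v$, and the second has mean at most $L_{\kappa_a}(v)+\varepsilon$.

Call a jump *long* if $|y-x|>\eta\sqrt\rho$, that is, if $|w|>\eta/\sqrt\rho$. In both cases $|\sigma z/\rho|^2$ is uniformly integrable, so Campbell's formula gives

$$\frac1M\sum_{x\in B\text{ or }y\in B}P(x,y)|w|^2\mathbf 1_{\rm long}\to0\quad\text{in probability.}\tag{21}$$

*Testing.* View $g_M$ as a function on $\Pi_M\cap B$, extended by zero to the rest of $\Pi_M$. Let $0\le\zeta\in C_c^\infty(B)$. For large $M$ and all $x,y\in\Pi_M$ with $x\in\operatorname{supp}\zeta$,

$$\frac{I_x(g_M)}\rho\ge\frac{g_M(x)-g_M(y)}\rho-e^{\eta^2}g_M(y)|w|^2-\frac\Lambda{\eta^2}|w|^2\mathbf 1_{\rm long}.$$

For a short jump, $y\in Y\cap B$ and this follows from (6). For a long jump, the right-hand side is negative.

Multiply by $\zeta(x)P(x,y)/M$ and sum. Since $P$ is doubly stochastic,

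$$\sum_{x,y}\zeta(x)P(x,y)\big(g_M(x)-g_M(y)\big)=\sum_{x,y}P(x,y)\,g_M(y)\big(\zeta(y)-\zeta(x)\big).$$

We have $\zeta(y)-\zeta(x)=\rho\nabla\zeta(y)\cdot w+O(\rho^2|w|^2)$ and $|\zeta(x)-\zeta(y)|\le C(\sqrt\rho+\mathbf 1_{\rm long})$. Using (21), and $I_x\ge0$ at the sample points outside $\Pi_M$, we obtain

$$\frac1\rho\int\zeta\,I_x(g_M)\,d\beta_M\ge\frac1M\sum_{y\in\Pi_M}g_M(y)\big[\nabla\zeta(y)\cdot F^1_{M,y}-e^{\eta^2}\zeta(y)F^2_{M,y}\big]-o(1).$$

Apply (17), then let $\varepsilon,\eta\to0$. In the sense of distributions on $B$,

$$-a\,v\cdot\nabla g\le\lambda+a\,g\,L_{\kappa_a}(v)\,dx\qquad\text{for all }v\in\mathbb Q^n.$$

*Conclusion.* These inequalities show that $\nabla g$ is a measure. Comparing singular parts and letting $|v|\to\infty$ shows that it is absolutely continuous. Taking the supremum over $v$, the density of $\lambda$ is at least $a\,g\,H_{\kappa_a}(-\nabla g/g)$ a.e. on $B$.

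Shrink $B$ to a point $x$ and let $a\to p(x)$. The density of $\lambda$ is then at least $p\,g\,H_\kappa(-\nabla g/g)$ a.e. on $\Omega$. By (10), $g\in H^1(\Omega)$, and $\lambda(\overline\Omega)\ge\mathcal I(g)$. ∎

### C.4 Proof of Theorem 9

(i) By (20) and compactness, every element of $\mathcal S_\theta$ is uniformly close to a steady state. Conversely, let $f_M\beta_M$ be steady and set

$$U_M(x)=\min_{y\in Y}\big[4|x-y|^2/\rho+\log f_M(y)\big].$$

By (5), $U_M=\log f_M$ on $Y$. If $y$ attains the minimum and $y'$ is a sample point nearest to $x$, then

$$4|x-y|^2\le4|x-y'|^2+|y-y'|^2\le6|x-y'|^2+2|x-y|^2.$$

Hence $|\nabla U_M|\le14\operatorname{dist}(\cdot,Y)/\rho$ a.e.

Since $\mathbb P(\operatorname{dist}(x,Y)>t)\le e^{-cMt^n}$ for $x\in\Omega$, the variable $\int_\Omega(\operatorname{dist}(x,Y)/h)^{2n}dx$ has bounded mean. By Markov's inequality, it suffices to work on the event that this variable is at most a fixed $R$.

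On this event, $\nabla U_M$ is bounded in $L^{2n}(\Omega)$. Morrey's inequality and the normalization $\int e^{U_M}d\beta_M=1$ make $(U_M)$ precompact in $C(\overline\Omega)$. Let $\log f$ be a limit point. Since $I(f_M)=0$, Lemma 16 gives $\mathcal I(f)=0$, that is, $f\bar\beta\in\mathcal S_\theta$.

(ii) By (16) and $\rho=o(h)$, the initial loss $E_0=\mathrm{SUOT}^\rho(\alpha^0,\beta_M)$ is $o(h)$. Take $\varphi$ and $\varphi_M$ as in Lemma 15, and set

$$V(x)=\min_{y\in Y}\,[|x-y|^2+h\varphi_M(y)].$$

For $y\in Y$, the function $V-|\cdot-y|^2$ is concave and attains its maximum $h\varphi_M(y)$ at $y$. It is therefore nondecreasing along any segment directed towards $y$. This gives

$$V(x)-V\big((1-s)x+sy\big)\le s(2-s)|x-y|^2.$$

Integrating against the plans and using (14), we get $\int V\,d\alpha^0-\int V\,d\alpha^k\le E_0$.

We have $V\ge h\varphi-o(h)$ uniformly. Also, $c_k\le E_0$ and $\int V\,d\alpha^k\le c_k+h\int\varphi_M\,d(T\alpha^k)$. Consequently,

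$$\int\varphi\,d(\alpha^0-\alpha^k)\le2E_0/h+\|\nabla\varphi\|_\infty\sqrt{E_0}+o(1)\to0,$$

uniformly in $k$ and $s$. Small multiples, of either sign, of any $C^1_c$ function are allowed as $\varphi$. All the measures are supported in the convex hull of $\overline\Omega$, so convergence in $W_1$ follows. ∎

### C.5 Uniqueness in Proposition 11

For an admissible pair, (11) shows that $\partial_tf\in L^2_{\rm loc}([0,\infty);H^1(\Omega)^*)$, with $L^2(\bar\beta)$ as pivot space. Thus $f$ is continuous with values in $L^2$, and

$$\mathrm{Ent}(f_t)-\mathrm{Ent}(f_0)=\int_0^t\!\!\int v\cdot\nabla\log f\ f\,d\bar\beta\,d\tau.$$

To justify this chain rule, reflect $f$ at time zero and mollify in time. The bounds on $f$ are preserved, the logarithms converge in $L^2_{\rm loc}(H^1)$, and the time derivatives converge in the dual space.

By the chain rule and the Fenchel–Young inequality,

$$\mathcal D_t(f,v):=\mathrm{Ent}(f_t)-\mathrm{Ent}(f_0)+\int_0^t\Big(\int L_\kappa(v)f\,d\bar\beta+\mathcal I(f_\tau)\Big)d\tau\ge0.\tag{22}$$

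Equality holds for all $t$ exactly when (12) holds.

For fixed $f_0$, constraint (11) is linear in $(f,fv)$. The functional $\mathcal D_t$ is convex in these variables, and its entropy term is strictly convex in $f_t$. If two solutions differed at time $t$, their average would be admissible with $\mathcal D_t<0$. This contradicts (22). ∎

### C.6 Convergence on Bounded Time Intervals

Let $\theta<\infty$, and assume that $\log f_0$ is bounded.

**Step 1: convergence of entropies gives strong convergence.** Suppose that probability measures $\gamma_M$ converge weakly to $g\bar\beta$, with $\log g$ bounded and $\limsup\mathrm{KL}(\gamma_M|\beta_M)\le\mathrm{Ent}(g)$. Then

$$\limsup\|\gamma_M-u\beta_M\|\le\|g-u\|_{L^1(\bar\beta)}\qquad\text{for all }u\in C(\overline\Omega).\tag{23}$$

Indeed, let $u'$ be a positive continuous probability density, and let $Z_M=\int u'\,d\beta_M\to1$. Then

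$$\mathrm{KL}(\gamma_M|u'\beta_M/Z_M)=\mathrm{KL}(\gamma_M|\beta_M)-\int\log u'\,d\gamma_M+\log Z_M.$$

Pinsker's inequality gives $\limsup\|\gamma_M-u'\beta_M\|^2\le2\,\mathrm{KL}(g\bar\beta|u'\bar\beta)$. Let $u'\to g$ a.e. with uniformly bounded logarithms, and use the triangle inequality.

**Step 2: the first iterate.** Using $\nu_M$ as a competitor in (1), together with (16) and $r^2=o(\rho)$, gives

$$W_2^2(\alpha^0,T\alpha^0)=O(\rho),\qquad\limsup\mathrm{KL}(T\alpha^0|\beta_M)\le\mathrm{Ent}(f_0).$$

So (23) applies to both $T\alpha^0$ and $\nu_M$, and $\|T\alpha^0-\nu_M\|\to0$. By Lemma 2(ii),

$$\sup_k\|\alpha^{k+1}-T^k\nu_M\|\to0.\tag{24}$$

We may thus study $\alpha_M(t)=T^{\lceil t/\rho\rceil}\nu_M=f_M(t)\beta_M$. As $T$ preserves order and fixes $\beta_M$, there is a constant $\Lambda$ with $\Lambda^{-1}\le f_M\le\Lambda$.

**Step 3: compactness.** For $t\in(k\rho,(k+1)\rho]$, let $\pi_M(t)$ be an optimal plan from $T^k\nu_M$ to $T^{k+1}\nu_M$. With $w=(y-x)/\rho$, define measures in the variables $(t,x)$ by

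$$\int\zeta\,dJ_M=\iint\zeta(t,x)\,w\,d\pi_M(t)\,dt,\qquad\int\zeta\,d\Gamma_M=\iint\zeta(t,x)\,|w|^2d\pi_M(t)\,dt.$$

Summing (7) and using (16) gives

$$\mathrm{KL}(\alpha_M(t)|\beta_M)+\Gamma_M([0,t]\times\Omega)+\int_0^t\frac{I(f_M(\tau))}\rho\,d\tau\le\mathrm{Ent}(f_0)+o(1).\tag{25}$$

In particular, $W_2(\alpha_M(t),\alpha_M(t'))\le C\sqrt{|t-t'|+\rho}$. Along a subsequence, $\alpha_M(t)\to f_t\bar\beta$ in $W_2$, locally uniformly in $t$, while $J_M\to J$ and $\Gamma_M\to\Gamma$ vaguely on $[0,\infty)\times\overline\Omega$.

By Cauchy–Schwarz, $J=vf\,\bar\beta\,dt$ with $v\in L^2$, and $\Gamma\ge|v|^2f\,\bar\beta\,dt$. Taylor's formula gives (11), because the squared displacements sum to $O(\rho)$. Lemma 16 and Fatou's lemma give

$$\liminf\int_0^t\rho^{-1}I(f_M(\tau))\,d\tau\ge\int_0^t\mathcal I(f_\tau)\,d\tau.\tag{26}$$

By (10), the pair $(f,v)$ is admissible.

**Step 4: the effective cost.** We claim that

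$$\Gamma\ge L_\kappa(v)\,f\,\bar\beta\,dt.\tag{27}$$

For $\theta=0$ this was shown in Step 3. Let $\theta>0$, and fix a ball $B\Subset\Omega$ with an outer coupling, a vector $\xi$, and $\varepsilon>0$. By Theorem 8(ii), choose a bounded $\chi$ such that $e=e_{\xi/\kappa_a,\chi}$ satisfies $\kappa_a^2\,\mathbb E^0e\le H_{\kappa_a}(\xi)+\varepsilon$. The function $e$ is bounded and nonnegative.

Let $\kappa_M=\sigma/\rho\to\kappa_a$. For $x,y\in Y\cap B$, taking $z=w/\kappa_M$ in (9) gives

$$|w|^2\ge\frac{\kappa_M}{\kappa_a}\,\xi\cdot w+\kappa_M^2(\chi_y-\chi_x-e_x).\tag{28}$$

Let $0\le\zeta\in C_c^\infty((0,\infty)\times B)$, and set $\chi_y=0$ on $Y\setminus B$. For large $M$, (28) also holds when $\zeta(t,x)>0$ and $y\notin B$, since then $|w|\ge c/\rho$.

Integrate (28) against $\zeta(t,x)\,d\pi_M(t)\,dt$. The marginals of $\pi_M(t)$ are $\alpha_M(t-\rho)$ and $\alpha_M(t)$, so

$$\iint\zeta(t,x)(\chi_y-\chi_x)\,d\pi_M(t)\,dt=\iint\big(\zeta(t,y)-\zeta(t+\rho,y)\big)\chi_y\,d\alpha_M(t)\,dt+O(\rho)=O(\rho).$$

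By (25), $\int_0^\infty I(f_M(t))\,dt=O(\rho)$. Along a further subsequence, (18) therefore applies to $f_M(t-\rho)$ for a.e. $t$. As $e$ is bounded, we may integrate it in time. We obtain

$$\Gamma\ge\big[p\,\xi\cdot v-a(H_{\kappa_a}(\xi)+\varepsilon)\big]f\,dx\,dt\qquad\text{on }(0,\infty)\times B.$$

Compare densities, let $\varepsilon\to0$, shrink $B$ with $a\to p(x)$, and take the supremum over rational $\xi$. This proves (27).

**Step 5: identification of the limit.** By (25), (26), (27) and the lower semicontinuity of KL,

$$\mathrm{Ent}(f_t)\le\liminf\mathrm{KL}(\alpha_M(t)|\beta_M)\le\limsup\mathrm{KL}(\alpha_M(t)|\beta_M)\le\mathrm{Ent}(f_t)-\mathcal D_t(f,v).$$

With (22), this shows that $(f,v)$ is a solution and that

$$\mathrm{KL}(\alpha_M(t)|\beta_M)\to\mathrm{Ent}(f_t)\qquad\text{for every }t.\tag{29}$$

This proves existence in Proposition 11. By uniqueness, $f$ is deterministic and no subsequence is needed. ∎

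### C.7 Long Times: End of the Proofs of Proposition 11, Theorem 12 and Corollary 13

**The limit equation.** By Lemma 2(ii), $\|T^k(f_0\bar\beta)-T^k(f_0'\bar\beta)\|\le\|f_0-f_0'\|_{L^1(\bar\beta)}$. Passing to the weak limit shows that $f_0\mapsto f_t$ is nonexpansive. Every density of $\mathcal S_\theta$ is a stationary solution, with $v=0$.

Let $\log f_0$ be bounded. Since $\int_0^\infty\mathcal I(f_t)\,dt\le\mathrm{Ent}(f_0)$, there are times $t_j\to\infty$ with $\mathcal I(f_{t_j})\to0$. By (10), a subsequence of $f_{t_j}$ converges to some $f_\infty$, weakly in $H^1$ and strongly in $L^2$.

On the set $\{\Lambda^{-1}\le g\le\Lambda\}$, the functional $\mathcal I$ is convex and lower semicontinuous in $H^1$. Hence $\mathcal I(f_\infty)=0$ and $f_\infty\bar\beta\in\mathcal S_\theta$. Since $f_\infty$ is stationary, $\|f_t-f_\infty\|_{L^1(\bar\beta)}$ is nonincreasing, and so it tends to zero.

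**Uniformity in time.** Given $\varepsilon>0$, choose $t$ with $\|f_t-f_\infty\|_{L^1(\bar\beta)}\le\varepsilon$. By (20), there are steady states $\gamma_M$ with $\|\gamma_M-f_\infty\beta_M\|\to0$. As $f_\infty$ is continuous, (29) and (23) give $\limsup\|\alpha_M(t)-\gamma_M\|\le\varepsilon$.

Since $T$ is nonexpansive and fixes $\gamma_M$, the same bound holds uniformly over all later times. Therefore

$$\limsup_M\ \sup_{t'\ge t}W_1\big(\alpha_M(t'),f_{t'}\bar\beta\big)\le2\varepsilon\operatorname{diam}\Omega.$$

We combine this with Appendix C.6, with (24), and with the uniform continuity of $t\mapsto f_t\bar\beta$ in $W_2$. This proves Theorem 12 when $\log f_0$ is bounded.

**General initial data.** Any probability density is an $L^1(\bar\beta)$ limit of probability densities with bounded logarithm. Both evolutions are nonexpansive, so the approximation error is uniform in time and in $M$. Since $\mathcal S_\theta$ is closed, Proposition 11 and Theorem 12 follow in full.

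**Proof of Corollary 13.** The function $g=\|f_0\|_\infty e^{-\mu\theta d}$ dominates $f_0$. Since $|\nabla d|\le p^{-1/n}$ a.e., it is a multiple of a density of $\mathcal S_\theta$. By Lemma 2(ii), $T^k(f_0\bar\beta)\le T^k(g\bar\beta)$ for all $k$. Applying Theorem 12 to both sides, after normalizing $g$, gives $f_t\le g$. ∎
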